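# Strictly Feasible Sequential Programming with Globally Solved Subproblems: B-Stationarity of Feasible Limit Points without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann's feasible sequential convex programming method (SCPF) evaluates the objective and the regular constraints only on a compact set $F$ given by feasibility constraints. Her convergence theorem provides one KKT accumulation point. It needs convex feasibility constraints, uniformly independent active gradients and three further conditions on the iterates.

We modify the method. Move limits and correction steps replace the line search. When a correction fails a computable test, polynomial approximations of higher degree replace those of the method of moving asymptotes (MMA). All subproblems must be solved globally. For continuously differentiable functions and an arbitrary compact set $F$, every feasible accumulation point of the main iterates is then Bouligand stationary, without any constraint qualification. Every infeasible one is Bouligand stationary for the constraint violation.

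The degree stays bounded under a Hölder error bound whose order does not exceed the smoothness order used by the method. This covers all real analytic problems. Suppose in addition that the starting point is feasible, the $d$-th derivatives are Lipschitz continuous and an error bound of order $p<d+1$ holds, with fixed constants. Then approximations of degree $d$ reach approximate stationarity within a number of evaluations that is polynomial in the dimension and the inverse accuracy. For $p=d+1$, every method needs exponentially many evaluations in the worst case.

## 1. INTRODUCTION

We study the problem

$$
\begin{array}{lll}
\min\limits_x & f(x) & x\in\mathbb R^n\\
\text{s.t.} & c_j(x)=0, & j=1,\dots,m_e\\
& c_j(x)\le 0, & j=m_e+1,\dots,m_c\\
& e_j(x)\le 0, & j=1,\dots,m_f.
\end{array}\tag{1.1}
$$

The objective $f$ and the regular constraints $c_j$ are expensive, and they are available only on

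$$F:=\{x\in\mathbb R^n\mid e_j(x)\le0,\ j=1,\dots,m_f\}.$$

The feasibility constraints $e_j$ are known explicitly. A method is called strictly feasible if it never evaluates $f$ or $c_j$ outside $F$. This requirement arises in free material optimization, where compliance and stresses are computed from positive definite elasticity matrices.

Lehmann [13] developed SCPF from the MMA approximations of Svanberg [21] and the line search method of Zillober [23]. Her main result, Theorem 5.5 of [13], states that at least one accumulation point is a KKT point. It assumes that $F$ is compact, that the $e_j$ are convex and that the active gradients of the subproblems are uniformly independent. It also assumes that the subproblem and the merit function have the same active constraints, and that the dual steps are bounded by a multiple of the primal steps. Chapter 8 of [13] proposes to remove convexity by a different globalization technique.

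Later and related results fall into two groups. The first group proves multiplier conditions. Svanberg [22] obtains KKT points with conservative approximations, which may require evaluations at infeasible points. Facchinei et al. [10] keep a convex set in the subproblems and need no constraint qualification, but their feasible limits may be merely Fritz John points. Andreani et al. [2] obtain KKT points under a linear error bound. Jia et al. [12] admit a nonconvex set and obtain Mordukhovich stationarity under asymptotic regularity. Fritz John points, Mordukhovich stationary points and approximate KKT points [1] can all have descent directions in the tangent cone of the feasible region.

The second group excludes such directions, i.e., it proves Bouligand stationarity (B-stationarity). Pauwels [19] and Olikier and Waldspurger [18] do so for projected gradient descent on a closed set, which corresponds to $m_c=0$. Nurkanović and Leyffer [17] treat complementarity constraints together with general constraints under a Mangasarian–Fromovitz condition. The closest work is that of Birgin and Martínez [5], who treat cardinality constraints together with general constraints under a linear independence condition. They remark that they know of no method that guarantees B-stationarity for general nonlinear constraints without a constraint qualification.

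For a modification of SCPF with globally solved subproblems, we prove the following.

1. If $F$ is compact and $f,c_j$ are continuously differentiable, every feasible accumulation point of the main iterates is B-stationary (Theorem 3.3). No convexity, constraint qualification or condition on the iterates is assumed.
2. A Hölder error bound of any order keeps the degree of the approximations bounded, provided the smoothness order is at least as large (Theorem 3.2). For analytic problems this requires no further assumption.
3. For functions with Lipschitz continuous $d$-th derivatives and a feasible start, the order $d+1$ of the error bound separates polynomial from exponential evaluation cost (Theorems 4.1 and 4.2).

These results have two restrictions. They concern Algorithm 2 below and say nothing about the unchanged algorithm of [13]. Moreover, our subproblems are convex if $F$ is convex and the degree is one, but otherwise they can be much harder than those of the cited methods. We count evaluations and not arithmetic operations. An asymptotic guarantee alone could also be obtained by sampling $F$ densely. Statements 2 and 3 distinguish our method from such an exhaustive search.

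Several ingredients are borrowed. Correcting a trial point before judging it goes back to second order corrections and inexact restoration, see [14]. In [5] it is used, as here, to keep a large penalty parameter from rejecting good steps. Comparison with global subproblem solutions underlies [18, 19]. Globally minimized polynomial models are common in evaluation complexity, see [7]. Our sample sets come from approximation theory and derivative-free optimization, see [6, 9]. The restart from a feasible point is used, e.g., in [8].

Section 2 collects definitions and known results. Section 3 contains the method and its convergence proof. The number of evaluations is studied in Section 4.

## 2. BASIC THEORY

All norms are Euclidean. We define the constraint violation and the feasible region by

$$h(x):=\max\Big\{0,\ \max_{j\le m_e}|c_j(x)|,\ \max_{j>m_e}c_j(x)\Big\},\qquad S:=\{x\in F\mid h(x)=0\}.$$

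The following assumption holds throughout.

**Assumption 1.** *The set $F$ is nonempty and compact. For a given $s\in\{1,2,\dots,\infty\}$, the functions $f$ and $c_j$ are restrictions of $C^s$ functions defined on an open set containing $F$.*

The method uses the number $s$, and $s=1$ is always allowed. It never uses values outside $F$.

**Definition 1.** *A point $x^\star\in X$ is B-stationary for a function $g$ on a set $X$ if*

$$g(y)\ge g(x^\star)-o(\|y-x^\star\|)\qquad\text{as } y\to x^\star,\ y\in X.$$

*It is B-stationary for (1.1) if this holds with $g=f$ and $X=S$.*

For (1.1), this means that $\nabla f(x^\star)^Tu\ge0$ for all $u$ in the tangent cone of $S$ at $x^\star$. Let the $e_j$ be continuously differentiable. Guignard's constraint qualification requires that the tangent cone and the linearized cone have the same polar. Under this condition, Farkas' lemma shows that B-stationary points are KKT points. No weaker constraint qualification has this property for all objectives, see Gould and Tolle [11].

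**Definition 2.** *Problem (1.1) has an error bound of order $p\in[1,\infty)$ if $S\ne\emptyset$ and there is a $\kappa\ge1$ with*

$$\operatorname{dist}(x,S)^p\le\kappa\,h(x)\qquad\text{for all }x\in F.\tag{2.1}$$

By compactness, it suffices that such an inequality holds near each point of $S$.

**Lemma 2.1.** *Let $S\neq\emptyset$.*

1. *If the $e_j$ are continuously differentiable and the Mangasarian–Fromovitz condition holds at every point of $S$, there is an error bound of order one.*
2. *If $F$ is subanalytic and the $c_j$ are real analytic near $F$, there is an error bound of some finite order.*

*Proof.* The first part is Robinson's local error bound [20]. For the second part we use the Łojasiewicz inequality [4, Theorem 6.4]: if $g_1,g_2$ are continuous subanalytic functions on a compact set and $g_1^{-1}(0)\subseteq g_2^{-1}(0)$, then $|g_2|^p\le\kappa|g_1|$ for some $p,\kappa$. Take $g_1=h$ and $g_2=\operatorname{dist}(\cdot,S)$. □

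Orders above one occur in simple cases. Following [5], minimize $-x_1-x_2$ subject to $x_1x_2=0$ on $F=[0,1]^2$. The smallest order is two. The origin is an approximate KKT point, but it is not B-stationary.

We also need Jackson's theorem, see Newman and Shapiro [16].

**Lemma 2.2.** *For each closed ball $B\subset\mathbb R^n$ there is a constant $C_B$ with the following property. For every $d\ge1$, every $G$-Lipschitz function on $B$ is uniformly within $C_BG/d$ of a polynomial of total degree at most $d$.*

## 3. A STRICTLY FEASIBLE METHOD WITH ADAPTIVE DEGREE

### 3.1 Approximations and Algorithm

Fix $\xi>0$, $\tau>0$ and $0<t_0\le\min\{1,\xi/2\}$. For $x\in F$ and a move limit $0<t\le t_0$, let

$$F(x,t):=\{z\in F\mid\|z-x\|\le t\}.$$

Each $g\in\{f,c_1,\dots,c_{m_c}\}$ is replaced on $F(x,t)$ by an *approximation $\tilde g$ of degree $d$ at $(x,t)$*.

For $d=1$ we keep the approximations of SCPF. Equality constraints are linearized. For the other functions we choose asymptotes $L_i\le x_i-\xi$ and $U_i\ge x_i+\xi$. In the form given by Lemma 5.1 of [13], the approximation is

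$$\tilde g(z):=g(x)+\nabla g(x)^T(z-x)+\sum_{i=1}^n\big(|\partial_ig(x)|+\tau_g\big)\frac{(z_i-x_i)^2}{|a_i-z_i|}.\tag{3.1}$$

Here $a_i=U_i$ if $\partial_ig(x)\ge0$, and $a_i=L_i$ otherwise. We set $\tau_g=\tau$ for the objective and $\tau_g=0$ for the inequality constraints.

For all $d\ge1$ we define

$$N_d:=\binom{n+d^2}{n},\qquad\Lambda_d:=N_d^{1/d}.$$

Since $N_d\le(d^2+1)^n$ and $N_d\le(n+1)^{d^2}$, we have

$$1\le\Lambda_d\le\min\{3^n,(n+1)^d\}.\tag{3.2}$$

For $d\ge2$ we choose a set $Y\subseteq F(x,t)$ of at most $N_d$ points such that

$$\max_{F(x,t)}|P|\le\Lambda_d\max_Y|P|\qquad\text{for all polynomials $P$ of degree at most }d.\tag{3.3}$$

Such a set exists by Lemma 3.1. We then let $\tilde g$ be a polynomial of degree at most $d$ that minimizes $\max_Y|g-\tilde g|$. This is a linear program, and it needs only function values on $F$.

Let $\tilde h$ be defined like $h$, with $\tilde c_j$ in place of $c_j$. We use two subproblems. The first is

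$$\tilde h_{\min}:=\min_z\ \tilde h(z)\quad\text{s.t.}\quad z\in F(x,t).\tag{3.4}$$

The second depends on a relaxation parameter $\sigma>0$:

$$\min_z\ \tilde f(z)\quad\text{s.t.}\quad\tilde h(z)\le\max\{\sigma,\tilde h_{\min}\},\quad z\in F(x,t).\tag{3.5}$$

Both have global minimizers, and "solution" always means any global minimizer. As in SCPF, the feasibility constraints enter without approximation. If $F$ is convex and $d=1$, both subproblems are convex.

In main iteration $k\ge1$ we use the tolerance, merit function and index set

$$\varepsilon_k:=2^{-k},\qquad\Phi_k(x):=f(x)+\frac{h(x)}{\varepsilon_k},\qquad I_k:=\{0,\dots,2k+1\}.$$

The move limits are $t_i:=2^{-i}t_0$ and the relaxation parameters are $\sigma_j:=2^{-j}$, with $i,j\in I_k$. The smallest relaxation parameter is $\varepsilon_k^2/2$.

A trial point $z$ is corrected as follows.

**Algorithm 1.** Correction of a trial point

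*Step 0:* Let $z\in F$, $k$ and $d$ be given. Set $w:=z$.

*Step 1:* If $h(w)\le\varepsilon_k^2$, return $w$. The correction is *successful*.

*Step 2:* For $i=2k+1,2k,\dots,0$, form approximations of degree $d$ at $(w,t_i)$ and compute a solution $w^+$ of (3.4). At the first $i$ with $h(w^+)\le h(w)/2$, set $w:=w^+$ and go to Step 1.

*Step 3:* Return $w$. The correction is *unsuccessful*.

The degree is increased if a nearly feasible trial point cannot be corrected by a short move. For a parameter $\eta\in[0,1]$ we set

$$\eta_d:=\frac{\eta}{\Lambda_d\sqrt d}<1,\qquad R_d(v):=\min\left\{\Big(\frac v{\eta_d}\Big)^{1/\min\{d,s\}},\ \frac1{\ln(1/v)}\right\},\quad 0<v\le\eta_d,\tag{3.6}$$

and $R_d(0):=0$. The function $R_d$ is nondecreasing.

**Algorithm 2.** Strictly feasible sequential programming with adaptive degree

*Step 0:* Choose $x^{(0)}\in F$, an initial degree $d_0\ge1$ and the parameters $\xi,\tau,t_0,\eta$. Set $x:=x^{(0)}$, $d:=d_0$ and $k:=1$.

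*Step 1:* If $\Phi_k(x^{(0)})<\Phi_k(x)$, set $x:=x^{(0)}$.

*Step 2:* For all $(i,j)\in I_k\times I_k$, in any order, do the following.

- (a) Form approximations of degree $d$ at $(x,t_i)$ and compute a solution $z$ of (3.5) with $\sigma=\sigma_j$. Apply Algorithm 1 to $z$ to obtain $w$.
- (b) If $\Phi_k(w)<\Phi_k(x)-\varepsilon_k$, set $x:=w$ and restart Step 2.
- (c) Suppose that $\varepsilon_k^2<h(z)\le\eta_d$. If the correction was unsuccessful or $\|w-z\|>R_d(h(z))$, set $d:=d+1$ and restart Step 2.

*Step 3:* Set $x^{(k)}:=x$, $d_k:=d$ and $k:=k+1$. Go to Step 1.

The points $x^{(k)}$ are the *main iterates*. One pass through Step 2, up to a restart or to its end, is called a *sweep*. The choice $\eta=0$ switches off the update of the degree.

### 3.2 Global Convergence

#### 3.2.1 Notation and Analysis

By Assumption 1, there is a common Lipschitz constant $G$ of $f$ and all $c_j$ on $F$ that also bounds their gradients on $F$. Then $h$ is $G$-Lipschitz on $F$ as well. We set $\Delta:=\max_Ff-\min_Ff$.

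The *approximation error* $\omega_d(t)$ is the supremum of $|g(z)-\tilde g(z)|$ over all $g\in\{f,c_1,\dots,c_{m_c}\}$, all $x\in F$ and $0<r\le t$, all admissible approximations of degree $d$ at $(x,r)$, and all $z\in F(x,r)$. It is nondecreasing in $t$. On $F(x,t)$ we have

$$|f-\tilde f|\le\omega_d(t),\qquad|h-\tilde h|\le\omega_d(t).\tag{3.7}$$

#### 3.2.2 Preliminary Results

We first show that the sample sets exist for every compact $F$. The argument with Fekete points is known, see [6].

**Lemma 3.1.** *There is a set $Y\subseteq F(x,t)$ of at most $N_d$ points that satisfies (3.3).*

*Proof.* Let $V$ be the space of restrictions to $F(x,t)$ of polynomials of degree at most $d^2$. Let $\varphi_1,\dots,\varphi_N$ be a basis, so that $N\le N_d$. Choose $y_1,\dots,y_N\in F(x,t)$ that maximize $|\det(\varphi_a(y_b))|$, and let $Y$ be the set of these points. The maximum exists by compactness and is positive by linear independence.

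By Cramer's rule, each Lagrange basis function for $Y$ is a quotient of two such determinants. Its absolute value on $F(x,t)$ is therefore at most one. Hence $\max_{F(x,t)}|Q|\le N\max_Y|Q|$ for all $Q\in V$. Apply this to $Q=P^d$ and take the $d$-th root. □

The next lemma bounds the error both for small move limits and for large degrees.

**Lemma 3.2.** *For $d=1$ and $z\in F(x,t)$,*

$$|\tilde g(z)-g(x)-\nabla g(x)^T(z-x)|\le\frac{2(G+\tau)}{\xi}\,t^2.\tag{3.8}$$

*For $d\ge2$ and every polynomial $P$ of degree at most $d$,*

$$\max_{F(x,t)}|g-\tilde g|\le3\Lambda_d\max_{F(x,t)}|g-P|.\tag{3.9}$$

*Moreover,*

$$\sup_{d\ge q}\omega_d(t)=o(t^q)\quad\text{as }t\to0,\ \text{for every integer }1\le q\le s,\tag{3.10}$$

*and there is a constant $C_0$ with*

$$\omega_d(t_0)\le C_0/d\qquad\text{for all }d\ge2.\tag{3.11}$$

*Proof.* In (3.1) we have $|a_i-z_i|\ge\xi-t\ge\xi/2$, which gives (3.8).

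Let $E:=\max_{F(x,t)}|g-P|$. By the choice of $\tilde g$, we have $|g-\tilde g|\le E$ on $Y$, and hence $|P-\tilde g|\le2E$ on $Y$. By (3.3), $|P-\tilde g|\le2\Lambda_dE$ on $F(x,t)$. This gives (3.9).

The derivatives of order $q\le s$ are uniformly continuous on a compact neighborhood of $F$. The Taylor polynomial of degree $q$ at $x$ therefore has an error $o(t^q)$ on $F(x,t)$, uniformly in $x\in F$. Together with (3.8), (3.9) and $\Lambda_d\le3^n$, this proves (3.10).

Finally, $z\mapsto\min_{y\in F}(g(y)+G\|z-y\|)$ is a $G$-Lipschitz extension of $g|_F$ to a ball containing $F$. Lemma 2.2, (3.9) and $\Lambda_d\le3^n$ give (3.11). □

The following lemma shows that corrections are short when the approximation error is small compared with the error bound. It is used in Theorems 3.2 and 4.1.

**Lemma 3.3.** *Let (2.1) hold, and set $A:=2\kappa^{1/p}/(1-2^{-1/p})$. Let $d\ge1$ and $\theta\in(0,1)$ satisfy*

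$$2(\kappa v)^{1/p}\le t_0\quad\text{and}\quad4\,\omega_d\big(2(\kappa v)^{1/p}\big)\le v\qquad\text{for all }0<v\le\theta.\tag{3.12}$$

1. *If $h(z)\le\theta$, then Algorithm 1 is successful and $\|w-z\|\le A\,h(z)^{1/p}$.*
2. *There is a $\theta_0>0$, depending only on $\kappa$ and $p$, such that Step 2(c) does not increase $d$ if in addition $\min\{d,s\}\ge p$ and $\eta_d\le\min\{\theta,\theta_0\}$.*

*Proof.* Consider a point $w$ of Algorithm 1 with $\varepsilon_k^2<h(w)\le\theta$, and let $r:=(\kappa h(w))^{1/p}$. By (3.12), $r\le t_0/2<1$. Hence $r\ge\kappa h(w)>\varepsilon_k^2>t_{2k+1}$, and there is an $i\in I_k$ with $r\le t_i<2r$.

By (2.1), the set $F(w,t_i)$ contains a point of $S$. Using (3.7) twice, every solution $w^+$ of (3.4) at $(w,t_i)$ satisfies

$$h(w^+)\le2\omega_d(t_i)\le h(w)/2.$$

The move limits are tried in increasing order. Step 2 therefore halves the violation by a step of length at most $2r$. By induction the correction is successful, and

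$$\|w-z\|\le\sum_{l\ge0}2\big(\kappa2^{-l}h(z)\big)^{1/p}=A\,h(z)^{1/p}.$$

For the second part, choose $\theta_0\le A^{-p}$ such that $Av^{1/p}\ln(1/v)\le1$ on $(0,\theta_0]$. For $0<v\le\eta_d$ we get

$$Av^{1/p}\le(v/\eta_d)^{1/p}\le(v/\eta_d)^{1/\min\{d,s\}}.$$

Thus $Av^{1/p}\le R_d(v)$, and the first part shows that the test in Step 2(c) is passed. □

The last lemma describes what is known at the end of a main iteration. It does not use an error bound.

**Lemma 3.4.** *Let $x^{(k)}$ be a main iterate and $d=d_k$. Let $t=t_i$ with $i\in I_k$, let $\omega:=\omega_d(t)$, and let $y\in F(x^{(k)},t)$.*

1. *We have*
$$h(x^{(k)})\le h(y)+2\omega+(\Delta+1)\varepsilon_k.\tag{3.13}$$
2. *Let $y\in S$ and $\omega\le1$. Then the last sweep contains a trial point $z$ with $h(z)\le\max\{3\omega,\varepsilon_k^2\}$ and the following property. If its correction is successful and returns $w$, then*
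$$f(x^{(k)})\le f(y)+2\omega+G\|w-z\|+2\varepsilon_k.\tag{3.14}$$
3. *Let $y\in S$, $\eta>0$ and $3\omega\le\eta_d$. Then*
$$f(x^{(k)})\le f(y)+2\omega+G\,R_d(3\omega)+2\varepsilon_k.\tag{3.15}$$

*Proof.* The last sweep treats all pairs $(i,j)$ at the point $x^{(k)}$ with degree $d$, and it is not restarted. Each of its corrected points therefore satisfies

$$\Phi_k(x^{(k)})\le\Phi_k(w)+\varepsilon_k.\tag{3.16}$$

*Part 1.* Take $\sigma=\varepsilon_k^2/2$. Since $\tilde h_{\min}\le h(y)+\omega$, we obtain

$$h(w)\le h(z)\le h(y)+2\omega+\varepsilon_k^2/2.$$

Multiplying (3.16) by $\varepsilon_k$ gives $h(x^{(k)})\le h(w)+\Delta\varepsilon_k+\varepsilon_k^2$. As $\varepsilon_k\le1/2$, (3.13) follows.

*Part 2.* Let $\sigma$ be the smallest of the numbers $\sigma_j$, $j\in I_k$, with $\sigma_j\ge\omega$. Then $\tilde h_{\min}\le\tilde h(y)\le\omega\le\sigma$, so $y$ is feasible for (3.5). The computed solution $z$ satisfies

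$$f(z)\le f(y)+2\omega,\qquad h(z)\le\sigma+\omega.$$

If $\sigma=\varepsilon_k^2/2$, then $h(z)\le\varepsilon_k^2$. Otherwise $\sigma<2\omega$, and $h(z)\le3\omega$. After a successful correction, (3.16) yields

$$f(x^{(k)})\le\Phi_k(x^{(k)})\le f(w)+2\varepsilon_k\le f(z)+G\|w-z\|+2\varepsilon_k.$$

This proves (3.14).

*Part 3.* Take $z$ from Part 2. If $h(z)\le\varepsilon_k^2$, the correction is successful with $w=z$. Otherwise $\varepsilon_k^2<h(z)\le3\omega\le\eta_d$. Since Step 2(c) did not restart the sweep, the correction was successful and $\|w-z\|\le R_d(h(z))\le R_d(3\omega)$. In both cases (3.14) gives (3.15). □

#### 3.2.3 Convergence Theorems

We begin by showing that the method is well defined.

**Theorem 3.1.** *Algorithm 2 evaluates $f$, $c_j$ and their gradients only on $F$, and each main iteration is finite.*

*Proof.* All sample points and all subproblem solutions lie in $F$. Algorithm 1 is finite, because each return to its Step 1 halves $h$. For fixed $k$, each restart in Step 2(b) reduces $\Phi_k$ by more than $\varepsilon_k$, and $\Phi_k$ is bounded below on $F$. A restart in Step 2(c) increases $d$ and requires $\varepsilon_k^2<\eta_d\le1/\sqrt d$. Both kinds of restart therefore occur finitely often. □

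The degree plays a role similar to that of the penalty parameters in [13]. The next theorem bounds it in terms of a property of the problem.

**Theorem 3.2.** *Let (1.1) have an error bound of order $p\le s$. Then there is an $\eta^\star>0$, independent of $\eta$, $d_0$ and $x^{(0)}$, such that*

$$d_k\le\max\big\{d_0,\ \lceil p\rceil,\ \lceil(\eta/\eta^\star)^2\rceil\big\}\qquad\text{for all }k.$$

*Proof.* Let $q:=\lceil p\rceil\le s$. By (3.10),

$$\sup_{d\ge q}\omega_d\big(2(\kappa v)^{1/p}\big)=o(v)\qquad\text{as }v\to0.$$

Hence one number $\theta\in(0,1)$ satisfies (3.12) for all $d\ge q$. Set $\eta^\star:=\min\{\theta,\theta_0\}$. If $d\ge q$ and $d\ge(\eta/\eta^\star)^2$, then $\eta_d\le\eta^\star$. By Lemma 3.3, such a degree is never increased. □

**Corollary 3.1.**

1. *Let $F$ be convex and let an error bound of order one hold. If $d_0=1$ and $\eta\le\eta^\star$, the degree remains one and all subproblems are convex.*
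2. *Let $F$ be subanalytic, let $f$ and the $c_j$ be real analytic near $F$, and let $s=\infty$. Then the degree is bounded for every choice of the parameters.*

*Proof.* Apply Theorem 3.2, in the second case together with Lemma 2.1. If $S=\emptyset$ in the second case, then $\eta_d<\min_Fh$ for large $d$, and Step 2(c) no longer applies. □

We can now prove the main convergence theorem.

**Theorem 3.3.** *Let Assumption 1 hold. Let $\{x^{(k)}\}$ be the main iterates of Algorithm 2 with $\eta>0$ and globally solved subproblems. Then $\{x^{(k)}\}$ has accumulation points, and each accumulation point $x^\star$ has the following properties.*

1. *It is B-stationary for the constraint violation $h$ on $F$.*
2. *If it is feasible, it is B-stationary for (1.1).*
3. *It is feasible if $x^{(0)}\in S$.*

*Proof.* Accumulation points exist because $F$ is compact. Let $x^{(k)}\to x^\star$ along a subsequence. All limits in $k$ are taken along this subsequence.

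*Part 1.* Let $\bar\omega(t):=\sup_{d\ge1}\omega_d(t)$, which is $o(t)$ by (3.10). Fix $t=t_i$ and $y\in F$ with $\|y-x^\star\|<t$. For large $k$ we have $i\in I_k$ and $y\in F(x^{(k)},t)$. Letting $k\to\infty$ in (3.13) gives

$$h(x^\star)\le h(y)+2\bar\omega(t).$$

For each $y\neq x^\star$ near $x^\star$, we can choose $i$ such that

$$\|y-x^\star\|<t_i\le2\|y-x^\star\|.\tag{3.17}$$

Hence $h(y)\ge h(x^\star)-o(\|y-x^\star\|)$ on $F$.

*Part 2.* The sequence $\{d_k\}$ is nondecreasing. We distinguish two cases.

*Case (a): $d_k=d$ for all large $k$.* Let $q:=\min\{d,s\}$. By (3.10), $\omega_d(t)=o(t^q)$. Fix $t=t_i$ so small that $3\omega_d(t)\le\eta_d$, and let $y\in S$ with $\|y-x^\star\|<t$. Letting $k\to\infty$ in (3.15) and using the first term in (3.6), we get

$$f(x^\star)\le f(y)+2\omega_d(t)+G\Big(\frac{3\omega_d(t)}{\eta_d}\Big)^{1/q}.$$

The last two terms are $o(t)$ and do not depend on $y$. With the choice (3.17), this shows that $x^\star$ is B-stationary.

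*Case (b): $d_k\to\infty$.* Set $v_k:=3C_0/d_k$. By (3.11) and (3.2), for all large $k$,

$$3\omega_{d_k}(t_0)\le v_k\le\frac{\eta}{3^n\sqrt{d_k}}\le\eta_{d_k}.$$

Let $y\in S$ with $\|y-x^\star\|<t_0$. For large $k$, inequality (3.15) with $t=t_0$ and the second term in (3.6) give

$$f(x^{(k)})\le f(y)+v_k+\frac{G}{\ln(1/v_k)}+2\varepsilon_k.$$

In the limit, $f(x^\star)\le f(y)$. Thus $x^\star$ is a local minimizer of (1.1), and hence B-stationary.

*Part 3.* If $x^{(0)}\in S$, then $\Phi_k(x)\le f(x^{(0)})$ holds after Step 1 and throughout Step 2. Consequently,

$$h(x)\le\Delta\varepsilon_k\tag{3.18}$$

for every current point $x$ in Step 2 of iteration $k$. This includes $x^{(k)}$, so $h(x^\star)=0$. □

**Corollary 3.2.** *In addition to the assumptions of Theorem 3.3, let the $e_j$ be continuously differentiable. Suppose that $x^{(0)}\in S$, or that $h$ has no infeasible B-stationary point on $F$. Then every accumulation point is feasible, and every accumulation point satisfying Guignard's constraint qualification is a KKT point.*

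As an example, consider the free material optimization problem (7.31) of [13] with the stress constraints (6.32) of [13]. Its determinant constraints are nonconvex, and [13] reports that the stress constraints violate the linear independence condition. Theorem 5.5 of [13] therefore does not cover it. However, $F$ is compact and semialgebraic, and compliance and stresses are rational functions without poles on $F$. Hence Theorem 3.3 and the second part of Corollary 3.1 apply.

## 4. NUMBER OF EVALUATIONS

An *evaluation* returns the values of $f$ and all $c_j$ at one point of $F$, and their gradients if $d=1$. For an integer $q\le s$, let $T_x^qg$ denote the Taylor polynomial of degree $q$ at $x$. We use the condition

$$|g(y)-T^q_xg(y)|\le M_q\|y-x\|^{q+1}\quad\text{for }g\in\{f,c_1,\dots,c_{m_c}\},\ x\in F,\ y\in F(x,t_0).\tag{4.1}$$

It holds, for example, if the $q$-th derivatives are Lipschitz continuous on a convex set containing $F$.

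**Definition 3.** *A point $x\in F$ is $\gamma$-stationary if there is a $t\in(0,1]$ such that $\operatorname{dist}(x,S)\le\gamma t$ and $f(y)\ge f(x)-\gamma t$ for all $y\in S$ with $\|y-x\|\le t$.*

### 4.1 Upper Bound

We call a quantity *polynomially bounded* if it is at most a polynomial in $n$ whose degree and coefficients depend only on $p,\kappa,G,\Delta$, the constants $M_q$ and the parameters $d_0,\xi,\tau,t_0,\eta$. In particular, the bound does not depend on the number of constraints or otherwise on the shape of $F$.

**Theorem 4.1.** *Let $x^{(0)}\in S$ and let (2.1) hold. Assume one of the following.*

1. *(Fixed degree.) We have $\eta=0$ and $d_0=d$ with $p<d+1$, and (4.1) holds for $q=d$. In this case set $\beta:=(d+1)/p$.*
2. *(Adaptive degree.) We have $\eta>0$ and $s=\infty$, and (4.1) holds for all $q$. In this case the degree has a bound $\bar d$ that depends only on the constants listed above and not on $n$. Set $\beta:=1+1/\bar d$.*

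*Then there is a polynomially bounded $C\geq1$ such that $x^{(k)}$ is obtained after at most $Ck^42^k$ evaluations, $h(x^{(k)})\le\Delta2^{-k}$, and*

$$f(y)\ge f(x^{(k)})-C\big(2^{-k}+\|y-x^{(k)}\|^\beta\big)\qquad\text{for all }y\in S.\tag{4.2}$$

*In particular, for $\gamma\in(0,1)$ a $\gamma$-stationary point is reached after a number of evaluations that is polynomial in $n$ and $1/\gamma$.*

*Proof.* The letter $C$ denotes polynomially bounded quantities that may change from line to line.

*The degree.* In the second case, let $q:=\lceil2p\rceil\ge2$. For $d\ge q$, (3.9) and (4.1) give $\omega_d(t)\le3\Lambda_dM_qt^{2p}$. Let $d$ be so large that $2(\kappa/\sqrt d)^{1/p}\le t_0$. Then, for $0<v\le\eta_d$,

$$4\,\omega_d\big(2(\kappa v)^{1/p}\big)\le12\cdot4^p\kappa^2M_q\Lambda_dv^2\le\frac{12\cdot4^p\kappa^2M_q}{\sqrt d}\,v.$$

Hence there is a $\bar d\ge\max\{d_0,q\}$, independent of $n$, such that for $d=\bar d$ condition (3.12) holds with $\theta=\eta_d\le\theta_0$. By Lemma 3.3, the degree never exceeds $\bar d$. In the first case we set $\bar d:=d$.

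In both cases, (3.2), (3.8), (3.9) and (4.1) show that every degree $d$ that occurs satisfies

$$N_d\le C,\qquad\omega_d(t)\le Ct^{d+1}.$$

*The stationarity estimate.* We claim that there is a $\bar t\in(0,t_0]$ with $1/\bar t\le C$ such that

$$f(x^{(k)})\le f(y)+Ct^\beta+2\varepsilon_k\tag{4.3}$$

whenever $t=t_i\le\bar t$, $i\in I_k$ and $y\in S\cap F(x^{(k)},t)$.

In the first case, $(d+1)/p>1$ implies that (3.12) holds for some $\theta$ with $1/\theta\le C$. Choose $\bar t$ with $3\omega_d(\bar t)\le\theta$, and take $z$ from Part 2 of Lemma 3.4. Either $h(z)\le\varepsilon_k^2$ and $w=z$, or Lemma 3.3 applies. In both situations the correction is successful and $\|w-z\|\le A(3\omega_d(t))^{1/p}\le Ct^\beta$. Now (3.14) gives (4.3).

In the second case, $1/\eta_d\le C$ for $d\le\bar d$. Choose $\bar t$ with $3\omega_d(\bar t)\le\eta_d$ for all these $d$. Then $R_d(3\omega_d(t))\le Ct^{(d+1)/d}\le Ct^\beta$, and (3.15) gives (4.3).

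Now let $y\in S$ and $r:=\|y-x^{(k)}\|$. There are three possibilities.

- If $r\le t_{2k+1}$, then $f(x^{(k)})-f(y)\le G\varepsilon_k$.
- If $t_{2k+1}<r\le\bar t/2$, we apply (4.3) with $r\le t_i<2r$.
- If $r>\bar t/2$, then $f(x^{(k)})-f(y)\le Gr\le G(2/\bar t)^{\beta-1}r^\beta$.

This proves (4.2). The bound on $h(x^{(k)})$ is (3.18).

*The count.* In iteration $l$, the merit function starts at a value of at most $f(x^{(0)})$ and stays above $\min_Ff$. There are therefore at most $\Delta2^l+\bar d+1$ sweeps. Each has at most $(2l+2)^2$ trial points. By (3.18), each trial point has $h(z)\le\Delta+G$. Its correction thus passes at most $Cl$ times through Step 2 of Algorithm 1, with at most $2l+2$ subproblems per pass. Each subproblem costs at most $N_d+1$ evaluations. Summing over $l\le k$ gives $Ck^42^k$.

Finally, fix $C$ as in (4.2) and let $t:=(\gamma/(2C))^{1/(\beta-1)}$. By (4.2) and (2.1), the point $x^{(k)}$ is $\gamma$-stationary as soon as

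$$C2^{-k}\le\gamma t/2\qquad\text{and}\qquad(\kappa\Delta2^{-k})^{1/p}\le\gamma t.$$

For the first such $k$, the number $2^k$ is polynomial in $n$ and $1/\gamma$. □

### 4.2 Lower Bound

The condition $p<d+1$ cannot be relaxed, even for convex $F$. The proof hides the feasible directions in a small spherical cap. This is a standard device for lower bounds, in the spirit of Nemirovski and Yudin [15].

**Theorem 4.2.** *Let $d\ge1$ and $n\ge3$. Let $F$ be the closed unit ball and $f(x)=x_n$. There is a family of problems with one inequality constraint of class $C^d$ that has the following properties.*

1. *The origin is feasible, and (2.1) holds with $p=d+1$ and $\kappa=1$. Condition (4.1) holds for $q=d$, and $M_d$ and $G$ depend only on $d$.*
2. *Consider any deterministic or randomized method that uses at most $N$ evaluations, each returning all derivatives up to order $d$. On some problem of the family, it returns a $\frac1{25}$-stationary point with probability at most $(N+1)e^{-(n-1)/8}$.*

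*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[\frac34,\infty)$. Set $\chi(\alpha):=1-\psi(\alpha)(4\alpha-2)$. For a unit vector $u$ with $u_n=0$, define

$$c_u(x):=\|x\|^{d+1}\chi\big(u^Tx/\|x\|\big),\qquad c_u(0):=0.$$

*Smoothness.* The function $c_u$ is smooth away from the origin and positively homogeneous of degree $d+1$. Its derivatives up to order $d$ tend to zero at the origin, and those of order $d+1$ are bounded elsewhere. Hence $c_u\in C^d$, and its $d$-th derivative is Lipschitz continuous. Any three vectors $u,x,y$ lie in a three-dimensional subspace, on which $c_u$ is one fixed function up to an isometry. Thus $M_d$ and $G$ depend only on $d$.

*Error bound.* The feasible region is $S=K\cap F$, where

$$K:=\{x\mid u^Tx\ge\tfrac34\|x\|\}$$

is a closed convex cone. Let $x\in F\setminus S$, $\alpha:=u^Tx/\|x\|$ and $\mu:=\min\{1,3-4\alpha\}\in(0,1]$. Then $\chi(\alpha)\ge\mu$. The cone $K$ contains the origin and, by the triangle inequality, the point $x+(3-4\alpha)\|x\|u$. Projection onto $K$ does not increase the norm. Therefore

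$$\operatorname{dist}(x,S)=\operatorname{dist}(x,K)\le\mu\|x\|,$$

and $\operatorname{dist}(x,S)^{d+1}\le\mu\|x\|^{d+1}\le c_u(x)$.

*Points outside the cap.* Let $x\in F$ satisfy $u^Tx\le\frac12\|x\|$. We show that $x$ is not $\frac1{25}$-stationary. The function $y\mapsto u^Ty-\frac34\|y\|$ is $\frac74$-Lipschitz and nonnegative on $S$. Its value at $x$ is at most $-\frac14\|x\|$. Hence $\operatorname{dist}(x,S)\ge\|x\|/7$.

Suppose that $\operatorname{dist}(x,S)\le t/25$ for some $t\in(0,1]$. Then $\|x\|\le7t/25$. The point

$$y:=\frac t2\Big(\frac34u-\frac{\sqrt7}4(0,\dots,0,1)^T\Big)$$

lies in $S$ and satisfies $\|y-x\|\le t$. Moreover,

$$f(y)-f(x)\le-\frac{\sqrt7}8t+\frac7{25}t<-\frac t{25}.$$

*Probability of finding the cap.* Fix the random choices of the method. Answer its first $N$ queries with the derivatives of $\|x\|^{d+1}$. This determines at most $N+1$ points, including the output, and they do not depend on $u$.

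Choose $u$ uniformly from the unit sphere of $\mathbb R^{n-1}\times\{0\}$. On the unit sphere of $\mathbb R^m$, a cap $\{u\mid u_1\ge a\}$ with $0\le a<1$ has measure at most $e^{-ma^2/2}$, see [3, Lemma 2.2]. For each fixed $x\ne0$, the event $u^Tx\ge\frac12\|x\|$ thus has probability at most $e^{-(n-1)/8}$.

If this event occurs for none of the nonzero points above, all answers agree with those for $c_u$. The method then returns the same point for $c_u$, and this point is not $\frac1{25}$-stationary. The union bound and averaging over the random choices of the method complete the proof. □

## 5. CONCLUSION AND OUTLOOK

For a modification of SCPF, compactness of $F$ and continuous differentiability suffice to make every feasible accumulation point of the main iterates B-stationary. Convexity of the feasibility constraints, linear independence and the conditions on active sets and dual steps in Theorem 5.5 of [13] are not needed. For analytic problems, approximations of bounded degree are enough.

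The price is the global solution of the subproblems, and some computational difficulty is inherent in B-stationarity. For given integers $a_i$, minimize $x_0$ on $[-1,1]^{n+1}$ subject to $x_i^2=x_0^2$, $i=1,\dots,n$, and $\sum_{i=1}^n a_ix_i=0$. The origin is B-stationary exactly if no choice of signs gives $\sum_i\pm a_i=0$. Deciding B-stationarity is therefore co-NP-hard.

We have not implemented the method, and degrees above one are not realistic at the problem sizes solved in [13]. It remains to be studied whether higher degrees can be confined to the few constraints or finite elements that cause the degeneracy. We also do not claim that the exponents of the polynomial bounds in Theorem 4.1 are optimal.
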